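# Worst-Case Learning Coefficients for Bayesian Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear and logistic regression with $n$ parameters, Bayesian model averaging has regret at most about $\frac n2\log T$ on every sequence of $T$ examples. In singular models, such as mixtures and neural networks, the coefficient $n/2$ is replaced by Watanabe's learning coefficient $\lambda$, which can be far smaller, but that theory requires random data. We study arbitrary sequences, with the model and the competing expert fixed and $T$ large.

Consider any positive analytic model with finitely many possible examples, a polytope of parameters, and a prior density bounded above and below. We show that the worst-case regret is $\kappa\log T+O(\log\log T)$, where $\kappa$ is a rational number determined by an explicit divergence. It satisfies $\lambda\le\kappa\le2\lambda$, and both extremes occur. In mixtures of multinomials with enough trials, an adversary exactly doubles the coefficient of each redundant component. Neural networks behave differently. For any depth, a smooth activation such as $\tanh$, a Gaussian prior, bounded inputs, and a Gaussian or logistic likelihood, the adversary gains nothing to leading order, provided the expert leaves one unit of each hidden layer unused.

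## 1 Introduction

There are two well-developed explanations of why Bayesian prediction works. The first comes from online learning. Kakade and Ng (2004) showed that in generalized linear models with bounded curvature, the logloss of Bayesian model averaging exceeds that of any fixed expert $\theta^*$ by at most $\frac n2\log T+O(1)$, whatever the data. This is also the rate in a regular model when $\theta^*$ generates the data (Clarke and Barron, 1990). For these models, then, the Bayesian's assumptions are not needed.

The second is singular learning theory (Watanabe, 2001, 2009). In a model with hidden variables or hidden units, many parameters make nearly the same predictions, and averaging benefits from all of them. When $\theta^*$ generates the data, the expected regret is about $\lambda\log T$. The learning coefficient $\lambda$ measures the prior mass of small Kullback–Leibler neighborhoods of $\theta^*$, and in some networks it is only of order $\sqrt n$.

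We ask how much of this second guarantee survives when the data are arbitrary. The answer depends on the model.

- For positive analytic models with finitely many possible examples, we determine the worst-case coefficient $\kappa$ (Theorem 2.1). It is obtained by replacing the KL divergence with a divergence that measures how well the errors of one expert can be cancelled by others. The bounds $\lambda\le\kappa\le2\lambda$ are the easy part of the theorem. Its main content is the exact value.
- For mixtures of multinomials with enough trials, we compute $\kappa$ in closed form (Theorem 3.1). The ratio $\kappa/\lambda$ tends to 2 as redundant components are added.
- For smooth neural networks with Gaussian priors, the worst-case and average-case regret have the same leading coefficient whenever the expert leaves a unit of each hidden layer unused (Theorem 3.2). The proof needs no knowledge of the singularities and no bound on the outputs.
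- With continuous inputs, the worst-case coefficient of an analytic model can be irrational, and larger than the coefficient under every i.i.d. source (Proposition 3.6).

The worst-case analysis of Bayes has been extended to Gaussian processes (Kakade et al., 2005) and hierarchical priors (Huggins and Tenenbaum, 2015), and refined for logistic regression (Foster et al., 2018; Shamir, 2020). Takeuchi and Barron (2024) treat regular curved families, where arbitrary sequences affect the constant term. In singular models we find that they can affect the leading term. On the statistical side, Watanabe (2010) studies singular models under misspecified i.i.d. sources, and Wang and Yang (2026) derive PAC-Bayes bounds from singular learning theory. Grünwald and van Ommen (2017) emphasize the role of a model's convex hull under misspecification, and a convex hull is central here too. We know of no earlier determination of the worst-case coefficient of the unmodified Bayesian algorithm for a general class of singular models.

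All of our results are asymptotic in $T$. Constants may depend on the model, the prior and the expert, but never on the data. The network theorem does not cover the ReLU activation.

## 2 Bayesian Model Averaging in the Worst Case

We begin with notation. An example is a pair $z=(x,y)$, and the expert $\theta\in\Theta\subseteq\mathbb R^n$ has loss $\ell_\theta(z)=-\log p(y|x,\theta)$. Its total loss on $S=(z^{(1)},\dots,z^{(T)})$ is $L_\theta(S)$. Bayesian model averaging (BMA) starts from a prior $p_0$ and predicts each output with the posterior predictive distribution. Its total logloss is $L_{\rm BMA}(S)$.

Fix an expert $\theta^*$ and put $K_\theta=\ell_\theta-\ell_{\theta^*}$. By the chain rule, the regret is

$$R(S)=L_{\rm BMA}(S)-L_{\theta^*}(S)=-\log\int\exp\Big(-\sum_{t=1}^TK_\theta(z^{(t)})\Big)\,p_0(d\theta).\tag{1}$$

Lemma 2.1 of Kakade and Ng (2004), applied to the prior conditioned on a set $A$, gives

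$$R(S)\le-\log p_0(A)+E_{\theta\sim p_0(\cdot|A)}\big[L_\theta(S)-L_{\theta^*}(S)\big].\tag{2}$$

This also follows from (1) and Jensen's inequality. The set $A$ may depend on $S$.

Let $R_T=\sup_SR(S)$, over sequences of length $T$. For comparison, fix an input distribution $\mu$, let $P_*(x,y)=\mu(x)p(y|x,\theta^*)$, and let $\bar R_T$ be the expected regret on $T$ independent draws from $P_*$. Write $KL(\theta)=E_{P_*}K_\theta$.

We say that a function $F\ge0$ on $\Theta$ has *exponent* $e$ if, as $\epsilon\to0$,

$$-\log p_0\{F\le\epsilon\}=e\log(1/\epsilon)+O(\log\log(1/\epsilon)).$$

The learning coefficient $\lambda$ is the exponent of $KL$. Under Watanabe's (2009) regularity conditions, $\bar R_T=\lambda\log T+O(\log\log T)$. Our proofs do not use this theorem.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

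### 2.1 A Worst-Case Divergence

For the rest of Section 2 we make three assumptions.

1. The set $\mathcal Z=\mathcal X\times\mathcal Y$ of examples is finite, of size $m\ge2$, and $\mu$ has full support.
2. $\Theta$ is a compact convex polytope with nonempty interior, and each $p(y|x,\cdot)$ is positive and real analytic on a neighborhood of $\Theta$.
3. For some $\beta$, every ball of radius $r\le1$ centered in $\Theta$ has prior mass at least $cr^\beta$.

For $v\in\mathbb R^{\mathcal Z}$ and a distribution $P$ on $\mathcal Z$, write $v(P)=\sum_zP(z)v(z)$. Let $|v|$ be the Euclidean norm. The amount by which $\theta^*$ fails to be optimal under $P$ is

$$G(P)=-\min_\theta K_\theta(P).$$

This function is convex and nonnegative, and $G(P_*)=0$. Define the *worst-case divergence*

$$D(\theta)=\max_P\big[K_\theta(P)-G(P)\big]=\min_Q\max_z\big[K_\theta(z)+E_{\theta'\sim Q}K_{\theta'}(z)\big].\tag{3}$$

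Here $Q$ ranges over distributions on $\Theta$, and the two forms agree by the minimax theorem. The second form says that $D(\theta)$ is small when a randomized partner cancels the excess loss of $\theta$ on every example at once. The sublevel sets of $D$ are analogous to the regions of Macbeath (1952) in convex geometry.

**Theorem 2.1:** *Under assumptions 1–3 there are constants $C_0,C$ such that, for all large $T$ and $\Lambda=C_0\log^3T$,*

$$-\log p_0\Big\{D\le\frac\Lambda T\Big\}-C\;\le\;R_T\;\le\;-\log p_0\Big\{D\le\frac1{\Lambda T}\Big\}+C.\tag{4}$$

*Hence, if $D$ has exponent $\kappa$,*

$$R_T=\kappa\log T+O(\log\log T).$$

*If the prior has a density bounded above and below by positive constants, then $\kappa$ exists, is rational, and satisfies $\lambda\le\kappa\le2\lambda$. If also $\theta^*$ is interior to $\Theta$, then $\kappa\le n/2$.*

The bound $n/2$ comes from using the reflection $2\theta^*-\theta$ as the partner of $\theta$. This is the cancellation of first-order terms in the proof of Kakade and Ng. The theorem shows that, once all partners are allowed, such cancellation accounts for the entire leading term.

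The factor 2 is attained by a coin with bias $(1+\theta^2)/2$, where $|\theta|\le1/2$, the prior is uniform, and $\theta^*=0$. Here $KL\asymp\theta^4$, so $\lambda=1/4$. The distribution concentrated on tails has $G=0$, which gives $D\asymp\theta^2$ and $\kappa=1/2$.

### 2.2 A Useful Family of Norms

If some expert beats $\theta^*$ by a large multiple of $\log T$, then BMA beats $\theta^*$ too. The adversary must therefore keep $\theta^*$ nearly optimal. For $g>0$, define

$$\mathcal P_g=\{P:G(P)\le g\},\qquad \|v\|_g=\frac1g\max_{P\in\mathcal P_g}|v(P)|.$$

Since $E_{P_*}e^{-K_\theta}=1$, we have $KL(\theta)=E_{P_*}[K_\theta+e^{-K_\theta}-1]$. The vectors $K_\theta$ are bounded and $P_*$ has full support, so

$$KL(\theta)\asymp|K_\theta|^2.\tag{5}$$

**Lemma 2.2:** *For $0<g\le g'\le1$ and all $v,\theta,P$:*

*(a) $(g/g')\|v\|_g\le\|v\|_{g'}\le2\|v\|_g$.*

*(b) $\|v\|_g\ge c|v|/\sqrt g$. In particular, $\|\cdot\|_g$ is a norm.*

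*(c) $K_\theta(P)\le\|K_\theta\|_g\max\{g,G(P)\}$.*

*(d) If $D(\theta)\le g$, then $\|K_\theta\|_g\le2$. If $\|K_\theta\|_g\le1$, then $D(\theta)\le g$.*

**Proof:** The first inequality in (a) holds because $\mathcal P_g\subseteq\mathcal P_{g'}$. Now suppose $G(P)\le sg$ with $s\ge1$. By convexity, $P'=P_*+(P-P_*)/s$ lies in $\mathcal P_g$, and

$$v(P)=s\,v(P')-(s-1)\,v(P_*).$$

Taking $s=g'/g$ gives the rest of (a). Taking $v=K_\theta$ and $s=\max\{1,G(P)/g\}$ gives (c), because $K_\theta(P_*)\ge0$.

By (5), $K_\theta(P)\ge c|K_\theta|^2-|P-P_*||K_\theta|$, so $G(P)\le C|P-P_*|^2$. Thus $\mathcal P_g$ contains a ball of radius $c\sqrt g$ about $P_*$ in the affine hull of the simplex. On this ball the maximum of $|v(P)|$ is at least $|v(P_*)|$. It is also at least $c\sqrt g$ times the distance from $v$ to the constant vectors. This proves (b).

If $D(\theta)\le g$, then $-g\le K_\theta(P)\le2g$ on $\mathcal P_g$, which is the first half of (d). The second half follows from (c). $\square$

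Our upper bound will use experts with $\|K_\theta\|_{1/T}$ much smaller than 1. Our lower bound will rule out only those with $\|K_\theta\|_{1/T}$ much larger than 1. To close this gap, we show that a modest change in $g$ rescales every vector by a substantial factor.

We need some facts about globally subanalytic sets and functions, which we call *definable* (van den Dries and Miller, 1996).

- The class includes polynomials and analytic functions restricted to compact polytopes, and is closed under first-order definitions. So $G$, $D$ and $(g,v)\mapsto\|v\|_g$ are definable.
- A definable family of nonempty sets has a definable selection.
- A bounded definable function on $(0,1]$ has a limit at 0.

**Lemma 2.3:** *For all $v$ and $0<g\le g'\le1$,*

$$\|v\|_{g'}\le C\,(g/g')^{1/3}\,\|v\|_g.$$

**Proof:** By John's theorem there is an invertible matrix $A(g)$ with $|A(g)v|\le\|v\|_g\le\sqrt m\,|A(g)v|$ for all $v$. Choose $A$ to be definable. By Lemma 2.2(a), the matrix $U(g)=A(g)A(g/2)^{-1}$ is bounded, so it has a limit $U$ as $g\to0$. Products of these matrices telescope:

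$$U(g)U(g/2)\cdots U(g/2^{k-1})=A(g)A(g/2^k)^{-1}.\tag{6}$$

By Lemma 2.2(b), for each fixed $g$ the right side has norm $O(2^{-k/2})$.

We claim that the spectral radius $\varrho$ of $U$ is at most $2^{-1/2}$. Suppose otherwise. We use the classical invariant cone argument. Split $\mathbb R^m=V_+\oplus V_-$ into invariant subspaces of the transpose $U^\top$, where $V_+$ belongs to the eigenvalues of modulus $\varrho$. Choose $2^{-1/2}<\varrho_-<\varrho_+<\varrho$, with $\varrho_-$ above the moduli of the other eigenvalues. There are norms on $V_\pm$ in which $U^\top$ expands $V_+$ by at least $\varrho_+$ and $V_-$ by at most $\varrho_-$. Give $\mathbb R^m$ the maximum of these two norms.

Let $\varrho_0=(\varrho_++\varrho_-)/2$. If a matrix $W$ is within $(\varrho_+-\varrho_-)/2$ of $U^\top$, and $\|v_-\|\le\|v_+\|$, then

$$\|(Wv)_-\|\le\varrho_0\|v_+\|\le\|(Wv)_+\|.$$

So any product of $k$ such matrices has norm at least $\varrho_0^k$. For small $g$, the transpose of (6) is such a product. Since $\varrho_0>2^{-1/2}$, this is a contradiction, and the claim holds.

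There is therefore an operator norm with $\|U\|<2^{-1/3}$. In this norm, $\|U(g)\|\le2^{-1/3}$ for all $g$ below some $g_0$. Only boundedly many factors in (6) have argument above $g_0$, and each is bounded. It follows that $\|v\|_{g'}\le C2^{-k/3}\|v\|_{g'/2^k}$, uniformly in $g'\le1$ and $k$. Take the largest $k$ with $g'/2^k\ge g$ and apply Lemma 2.2(a). $\square$

### 2.3 Matching Upper and Lower Bounds

**Proof of Theorem 2.1:** Throughout, $C_0$ is a sufficiently large constant.

*The upper bound.* Let $P$ be the empirical distribution of $S$, so that $L_\theta(S)-L_{\theta^*}(S)=TK_\theta(P)$. Apply (2) to the ball of radius $1/T$ about a minimizer of $K_\theta(P)$. The losses are Lipschitz, so

$$R(S)\le\beta\log T+C-TG(P).$$

For large $T$ this is negative unless $TG(P)\le(\beta+1)\log T$, which we may therefore assume.

Let $A=\{D\le1/(\Lambda T)\}$. For $\theta\in A$, Lemmas 2.2(d) and 2.3 give $\|K_\theta\|_{1/T}\le C\Lambda^{-1/3}\le1/\log T$. Lemma 2.2(c) then gives $TK_\theta(P)\le\beta+1$. Applying (2) to $A$ proves the upper bound.

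*The lower bound.* Let $g=1/T$, and let $\bar P$ be the centroid of the convex body $\mathcal P_g$, which has dimension $m-1$. By the Minkowski–Radon inequality, $\bar P-(P-\bar P)/(m-1)$ lies in $\mathcal P_g$ whenever $P$ does. So a nonnegative affine function on $\mathcal P_g$ takes at least $1/m$ of its maximum at $\bar P$. The function $K_\theta(\cdot)+g$ is of this kind, and hence

$$TK_\theta(\bar P)\ge\frac Tm\max_{P\in\mathcal P_g}K_\theta(P)-1\qquad\text{for every }\theta.\tag{7}$$

Thus a single distribution is nearly the worst one for all experts simultaneously.

Suppose $D(\theta)>\Lambda g$. Then $\|K_\theta\|_{\Lambda g}>1$ by Lemma 2.2(d), and Lemma 2.3 gives

$$\|K_\theta\|_g\ge c\Lambda^{1/3}\ge m(\beta+1)\log T.$$

Since $K_\theta\ge-g$ on $\mathcal P_g$, this norm equals $T\max_{\mathcal P_g}K_\theta$. By (7), $TK_\theta(\bar P)\ge(\beta+1)\log T-1$. Every other $\theta$ has $TK_\theta(\bar P)\ge-1$. Therefore

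$$\int e^{-TK_\theta(\bar P)}p_0(d\theta)\le e\,p_0\{D\le\Lambda/T\}+e\,T^{-\beta-1}.$$

The first term is at least $cT^{-\beta}$, because $D(\theta)\le\max_zK_\theta(z)\le C\|\theta-\theta^*\|$. So it dominates the second.

Choose a sequence of length $T$ in which the count of each $z$ is within 1 of $T\bar P(z)$. Its excess losses differ from $TK_\theta(\bar P)$ by $O(1)$, uniformly in $\theta$. Equation (1) now gives the lower bound.

*The exponent.* Comte, Lion and Rolin (2000) prove that the volumes of a bounded definable family of sets are given by a polynomial in definable functions and their logarithms. Definable functions of one variable have convergent Puiseux expansions at 0. The volume of $\{D\le\epsilon\}$ is positive, so it is asymptotic to $C\epsilon^\kappa\log^j(1/\epsilon)$ for a rational $\kappa\ge0$ and an integer $j\ge0$. The same applies to $KL$. If the prior density is bounded above and below, prior mass is comparable to volume, so both exponents exist.

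Taking $P=P_*$ in (3), and then using $G\ge0$ and (5), gives

$$KL(\theta)\le D(\theta)\le\max_zK_\theta(z)\le C\sqrt{KL(\theta)}.$$

Hence $\lambda\le\kappa\le2\lambda$. Near an interior $\theta^*$, the partner $2\theta^*-\theta$ gives $D(\theta)\le C\|\theta-\theta^*\|^2$, so $\kappa\le n/2$. $\square$

The adversary gains nothing if the model can move both ways along enough directions. Let $f_y(u)$ be the logistic loss of the logit $u$ on the label $y\in\{0,1\}$.

**Corollary 2.4:** *Assume 1–3, with $\ell_\theta(x,y)=f_y(h_\theta(x))$ and a prior density bounded above and below. Suppose there are vectors $v_i$ spanning $\mathbb R^{\mathcal X}$ such that $h_{\theta^*}+tv_i$ belongs to the model for all small $|t|$. Then $\kappa=\lambda$.*

For example, this applies to logistic matrix factorization $h=UV^\top$, with factor entries in $[-1,1]$, whenever the expert leaves one pair of columns unused.

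**Proof:** Put $\Delta_\theta=h_\theta-h_{\theta^*}$ and $r(x)=\sum_yP(x,y)f_y'(h_{\theta^*}(x))$. Taylor's theorem gives $K_\theta(P)\le\langle r,\Delta_\theta\rangle+|\Delta_\theta|^2$. Since $r$ is bounded, choosing $\Delta_\theta=tv_i$ optimally shows that $G(P)\ge c|r|^2$. Hence $D(\theta)\le C|\Delta_\theta|^2\le C\,KL(\theta)$. $\square$

## 3 Mixtures and Neural Networks

We now turn to the two standard families of singular models. Splitting a mixture component can add variance but cannot remove it, so this error has no partner. A spare unit in a network can contribute with either sign.

### 3.1 Mixture Models

There are no inputs here. Let $q_\eta$ be the multinomial distribution with $M$ trials and $d+1$ categories. Its parameter $\eta$ ranges over a $d$-dimensional compact convex polytope $H$ in the interior of the simplex. The model is $p_\theta=\sum_{i=1}^Jw_iq_{\eta_i}$. Under the prior, the weights are Dirichlet$(\alpha,\dots,\alpha)$ with $\alpha>0$, and the locations $\eta_i$ are independent and uniform on $H$. Assumptions 1–3 hold.

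**Theorem 3.1:** *Let $p_{\theta^*}=\sum_{j=1}^{J_0}w_j^*q_{\eta_j^*}$, where $J_0\le J$, the weights are positive, and the locations are distinct and interior to $H$. Suppose $M\ge2J_0$. Put $n_0=J_0d+J_0-1$ and $\gamma=\min\{\alpha,d/2\}$. Then $R_T=\kappa\log T+O(\log\log T)$, where*

$$\kappa=\frac{n_0}2+(J-J_0)\gamma,\qquad\text{whereas}\qquad\lambda=\frac{n_0}2+(J-J_0)\frac\gamma2.$$

The $n_0$ parameters that the expert needs cost the same in both settings, while each redundant component costs twice as much. We derive $\lambda$ only for comparison. The threshold $\alpha=d/2$ is due to Rousseau and Mengersen (2011), and Watanabe and Watanabe (2022) computed $\lambda$ for two multinomial components. The expansion below follows Chen (1995), and the adversary's distribution is suggested by the optimality condition of Lindsay (1983).

**Proof:** Assign each component $i$ to its nearest true location $\eta^*_{j(i)}$. Define

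$$W_j=\sum_{i:j(i)=j}w_i,\qquad m_j=\sum_{i:j(i)=j}w_i(\eta_i-\eta_j^*),$$

$$F=\sum_j\big((W_j-w_j^*)^2+|m_j|^2\big),\qquad B=\sum_iw_i|\eta_i-\eta^*_{j(i)}|^2.$$

We first show that

$$KL\asymp F+B^2,\qquad D\asymp F+B.\tag{8}$$

Taylor's theorem gives

$$p_\theta-p_{\theta^*}=\sum_j\big[(W_j-w_j^*)q_{\eta_j^*}+m_j\cdot\nabla q_{\eta_j^*}\big]+O(B).\tag{9}$$

Every polynomial in $\eta$ of degree at most $M$ is the expectation under $q_\eta$ of some statistic. Let $s(y)$ have expectation $\prod_j|\eta-\eta_j^*|^2$. Then $E_{p_\theta}s\asymp B$ and $E_{p_{\theta^*}}s=0$, so $|p_\theta-p_{\theta^*}|\ge cB$.

Polynomials of degree $2J_0-1$ can take arbitrary values and gradients at $J_0$ distinct points. So the vectors $q_{\eta_j^*}$ and their first partial derivatives are linearly independent. Together with (9), this yields $|p_\theta-p_{\theta^*}|\asymp\sqrt F+B$, which is the first half of (8).

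For a small fixed $t>0$, the function $P=p_{\theta^*}(1-ts)$ is a distribution. Using $-\log u\ge1-u$,

$$K_\theta(P)\ge1-\sum_yp_\theta(y)(1-ts(y))=t\,E_{p_\theta}s\ge cB.$$

Thus $G(P)=0$ and $D\ge cB$. Also $D\ge KL\ge cF$.

For the reverse inequality we may assume that $F+B$ is small, since $D$ is bounded. Let $\theta'$ have $J_0$ nonzero components, with weights $2w_j^*-W_j$ and locations $\eta_j^*-m_j/w_j^*$. By (9), $p_\theta+p_{\theta'}-2p_{\theta^*}=O(F+B)$. Both $|p_\theta-p_{\theta^*}|^2$ and $|p_{\theta'}-p_{\theta^*}|^2$ are also $O(F+B)$. Expanding the logarithms gives $K_\theta+K_{\theta'}=O(F+B)$ on every example. This proves (8).

It remains to show that for small $\epsilon\le\delta$, up to constants and powers of $\log(1/\delta)$,

$$p_0\{F\le\epsilon,\ B\le\delta\}\ \text{ is of order }\ \epsilon^{n_0/2}\,\delta^{(J-J_0)\gamma}.\tag{10}$$

On this event, call the heaviest component assigned to each true location its leader. The leaders' weights are bounded below, so their factors in the prior density are of order 1. There are finitely many assignments and choices of leaders. Each of the $J-J_0$ other components satisfies $w_i|\eta_i-\eta^*_{j(i)}|^2\le\delta$, and contributes a factor of order at most

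$$\int_0^1w^{\alpha-1}\min\{1,(\delta/w)^{d/2}\}\,dw\asymp\delta^\gamma,$$

with an extra logarithm when $\alpha=d/2$. Given these components, $F\le\epsilon$ confines the leaders' $n_0$ free parameters to a set of volume $O(\epsilon^{n_0/2})$. This is the upper estimate in (10).

For the lower estimate, place the other components in a small fixed ball about $\eta_1^*$, with $w_i\le c$ and $w_i|\eta_i-\eta_1^*|^2\le c\delta$. Each integral keeps its order. Choose the leaders so that $F\le c\epsilon$, which allows volume of order $\epsilon^{n_0/2}$. By Cauchy–Schwarz, the squared first moment of the other components is $O(c\delta)$. The leaders therefore contribute $O(c\delta)$ to $B$, and $B\le\delta$ when $c$ is small. This proves (10).

Taking $\delta=\epsilon$ gives the exponent of $D$, and taking $\delta=\sqrt\epsilon$ gives that of $KL$. Theorem 2.1 completes the proof. $\square$

### 3.2 Neural Networks

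We now drop assumptions 1–3. The inputs lie in $\mathcal X=[0,1]^d$, and $\mu$ has a density bounded below by a positive constant. The prior is $\mathcal N(0,\nu^2I_n)$ on $\mathbb R^n$. The loss is $\ell_\theta(x,y)=f_y(h_\theta(x))$, where $f_y$ is the logloss of either logistic regression or Gaussian regression with known variance. In the Gaussian case, $y$ may be any real number. In both cases $f_y''$ is bounded independently of $y$.

We assume that $h_\theta(x)$ is smooth in $(\theta,x)$, and that each of its partial derivatives is bounded on $\mathcal X$ by a polynomial in $\|\theta\|$. Write $\Delta_\theta=h_\theta-h_{\theta^*}$.

We say that $\theta^*$ has a *spare path* if there is a continuous nonpolynomial function $\psi$, with $|\psi(u)|\le C(1+|u|)^q$ for some integer $q\ge1$, such that the following holds. For all $|a|\le1$, $w\in\mathbb R^d$ and $b\in\mathbb R$, some $\theta$ satisfies

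$$\Delta_\theta(x)=a\,\psi(w^\top x+b),\qquad\|\theta\|\le C(1+\|w\|+|b|).$$

**Theorem 3.2:** *In this setting, suppose that $\theta^*$ has a spare path. For every $\zeta>0$ there is a constant $C$ such that, for all large $T$ and all $N\ge T^{1+\zeta}$,*

$$\bar R_T\le R_T\le\bar R_N+C.$$

*Consequently $R_T/\log T$ and $\bar R_T/\log T$ have the same upper limit and the same lower limit.*

*In particular, this holds for a fully connected network of any depth, with biases and a linear output, under two conditions. The activation $\phi$ is smooth and nonpolynomial, and it and all its derivatives have polynomial growth. The function $h_{\theta^*}$ can be computed with one fewer unit in every hidden layer.*

The activations $\tanh$, softplus, GELU and SiLU all qualify. We compare with $\bar R_T$ directly because Watanabe's theorem assumes a compact parameter set. Whatever coefficient the Gaussian prior achieves on data generated by $\theta^*$, it achieves on every sequence.

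The idea is that either the residuals of $\theta^*$ look like noise to every smooth function, or the spare path can exploit them. We need three lemmas, each under the hypotheses of the theorem.

Write $\hat\chi(u)=\int\chi(\omega)e^{-i\omega u}d\omega$, and similarly in $d$ dimensions. A continuous function of polynomial growth is a polynomial exactly when its distributional Fourier transform is supported at 0. So $\psi$ is nonpolynomial exactly when

$$\int\psi(u)\hat\chi(u)\,du\ne0\quad\text{for some }\chi\in C_c^\infty(\mathbb R\setminus\{0\}).\tag{11}$$

Put $k=2q+d+5$. For a finite signed measure $r$ on $\mathcal X$, let $\|r\|_*=\sup\{r(h):\|h\|_{C^k(\mathcal X)}\le1\}$. The first lemma is a consequence of the ridgelet reconstruction formula (Murata, 1996; Candès, 1999; Sonoda and Murata, 2017). We include the derivation to obtain the bounds we need.

**Lemma 3.3:** *For every $r$ there are $w,b$ with*

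$$\big|r\big(\psi(w^\top\cdot+b)\big)\big|\ge c_1\|r\|_*(1+\|w\|+|b|)^{q+1},$$

*where $c_1>0$ does not depend on $r$.*

**Proof:** Choose $h$ with $\|h\|_{C^k}\le1$ and $r(h)\ge\|r\|_*/2$. Extend it to a function supported in a fixed ball, with bounded $C^k$ norm. Then $\hat h(\xi)$ and each of its derivatives are $O((1+\|\xi\|)^{-k})$. With $\chi$ from (11), set

$$\Gamma(w,b)=\int\hat h(\omega w)\,|\omega|^d\chi(\omega)e^{-i\omega b}\,d\omega.$$

Integrating by parts $q+3$ times gives $|\Gamma(w,b)|\le C(1+|b|)^{-q-3}(1+\|w\|)^{q+3-k}$. Hence

$$\iint|\Gamma(w,b)|\,(1+\|w\|+|b|)^{q+1}\,dw\,db\le C.\tag{12}$$

Fourier inversion gives $\int\Gamma(w,u-w^\top x)\,dw=(2\pi)^dh(x)\hat\chi(u)$. Therefore

$$\iint\Gamma(w,b)\,\psi(w^\top x+b)\,dw\,db=(2\pi)^dh(x)\int\psi\hat\chi.$$

Apply $r$ to both sides and use (11) and (12). $\square$

**Lemma 3.4:** *For $T\ge3$,*

$$R_T\le-\log p_0\big\{\|\Delta_\theta\|_{C^k}\le(T\log T)^{-1/2}\big\}+C.$$

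**Proof:** Given $S$, let $r=\sum_tf'_{y^{(t)}}(h_{\theta^*}(x^{(t)}))\,\delta_{x^{(t)}}$. The bound on $f_y''$ gives

$$L_\theta(S)-L_{\theta^*}(S)\le r(\Delta_\theta)+CT\|\Delta_\theta\|_\infty^2.\tag{13}$$

Let $C_1$ be a large constant. If $\|r\|_*\le C_1\sqrt{T\log T}$, then (13) is $O(1)$ on the set in the statement, and (2) gives the result.

Otherwise we show that $R(S)\le0$. Take $w,b$ from Lemma 3.3, and put $s=1+\|w\|+|b|$ and $\tau=\sqrt{(\log T)/T}$. Use the spare path with $a=\pm\tau s^{1-q}$, choosing the sign that makes $r(\Delta)$ negative. This gives $\theta_1$ with

$$\|\theta_1\|\le Cs,\qquad\|\Delta_{\theta_1}\|_\infty\le C\tau s,\qquad r(\Delta_{\theta_1})\le-c_1\|r\|_*\tau s^2.$$

On the unit ball about $\theta_1$, the map $\theta\mapsto h_\theta\in C^k$ has Lipschitz constant at most $Cs^{q'}$ for a fixed $q'\ge0$. So $\|h_\theta-h_{\theta_1}\|_{C^k}\le c_1\tau/2$ on a ball $A$ of radius $c\tau s^{-q'}$ about $\theta_1$. On $A$ we have $r(\Delta_\theta)\le-c_1\|r\|_*\tau s^2/2$ and $\|\Delta_\theta\|_\infty\le C\tau s$. Under the Gaussian prior, $-\log p_0(A)\le Cs^2\log T$. Now (2) and (13) give

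$$R(S)\le s^2\big(C\log T-c_1\|r\|_*\tau/2\big)\le s^2(C-c_1C_1/2)\log T.$$

The constant $C$ here does not depend on $C_1$, so the right side is negative when $C_1$ is large. $\square$

The last lemma is a standard posterior concentration argument, in the style of Ghosal et al. (2000).

**Lemma 3.5:** *For every $\eta\in(0,1/2)$ and all large $N$,*

$$-\log p_0\big\{\|\Delta_\theta\|_{C^k}\le N^{-1/2+\eta}\big\}\le\bar R_N+C.$$

**Proof:** Let $H(\theta)=1-E_{P_*}e^{-K_\theta/2}$. Since $h_{\theta^*}$ is bounded, both likelihoods satisfy $H(\theta)\asymp\int\min\{\Delta_\theta^2,1\}\,d\mu$. Put $u=\log^2N$. Split the ball $\|\theta\|\le\log N$ into the set $A$ where $H\le u/N$ and its complement $B$. Since $H(\theta)\le C\|\theta-\theta^*\|^2$ near $\theta^*$, we have $p_0(A)\ge cN^{-n/2}$.

Draw $N$ examples from $P_*$. Let $Z_\theta=\exp(L_{\theta^*}-L_\theta)$ and $Z=\int Z_\theta\,p_0(d\theta)$. Then $EZ_\theta=1$ and $E\sqrt{Z_\theta}\le e^{-NH(\theta)}$. For $\theta\in B$, Markov's inequality gives $\Pr(Z_\theta>e^{-u})\le e^{-u/2}$.

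If all $|y^{(t)}|\le N$, then $\log Z_\theta$ is $N^3$-Lipschitz on the ball. Take a union bound over an $N^{-3}$-net of $B$, which needs at most $N^{4n}$ points. It shows that the event $\mathcal E=\{\sup_BZ_\theta\le e^{1-u}\}$ fails with probability $\delta\le1/N$.

Both $e^{1-u}$ and $p_0\{\|\theta\|>\log N\}$ decay faster than any power of $N$. Hence $E[Z\mathbf 1_{\mathcal E}]\le2p_0(A)$. Applying Jensen's inequality on $\mathcal E$ and on its complement gives

$$-\bar R_N=E\log Z\le(1-\delta)\log\frac{2p_0(A)}{1-\delta}+\delta\log\frac1\delta\le\log p_0(A)+C.$$

It remains to show that $A$ lies in the set in the statement. On $A$, each norm $\|\Delta_\theta\|_{C^j}$ is bounded by a power of $\log N$. If $|\Delta_\theta|$ reached 1 anywhere, it would be at least $1/2$ on a set whose volume is at least an inverse power of $\log N$. This would contradict $H\le u/N$. So $\|\Delta_\theta\|_{L^2}\le C(\log N)/\sqrt N$. For $j$ large, the Gagliardo–Nirenberg inequality on the cube gives

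$$\|\Delta_\theta\|_{C^k}\le C\|\Delta_\theta\|_{L^2}^{1-\eta}\,\|\Delta_\theta\|_{C^j}^{\eta},$$

which is at most $N^{-1/2+\eta}$ for large $N$. $\square$

**Proof of Theorem 3.2:** An average is at most a supremum, so $\bar R_T\le R_T$. Choose $\eta$ with $(1+\zeta)(1/2-\eta)>1/2$. For large $T$ and $N\ge T^{1+\zeta}$, we have $N^{-1/2+\eta}\le(T\log T)^{-1/2}$. Lemmas 3.4 and 3.5 then give $R_T\le\bar R_N+C$. For the upper limits take $N=\lceil T^{1+\zeta}\rceil$, and for the lower limits take $T=\lfloor N^{1/(1+\zeta)}\rfloor$. Then let $\zeta\to0$.

For a fully connected network, the derivative bounds follow from the chain rule. To construct the spare path, connect the unused units in a chain. The first computes $\phi(w^\top x+b)$, the later ones have fixed weights, and the last feeds the output with weight $a$. We must choose the fixed weights so that the composite function is nonpolynomial.

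Suppose the chain so far computes a function $\psi$ satisfying (11). Pick $b_0$ with $\phi'(b_0)\ne0$. The derivative of

$$t\mapsto\int\phi(b_0+t\psi(u))\,\hat\chi(u)\,du$$

at $t=0$ is $\phi'(b_0)\int\psi\hat\chi\ne0$. So $\phi(b_0+t\psi)$ satisfies (11) for some $t$. Induction on the depth completes the proof. $\square$

### 3.3 An Irrational Coefficient

We end by showing that the rationality in Theorem 2.1 can fail when the examples form a continuum. The same example shows that the worst case cannot in general be found by studying misspecified i.i.d. sources.

For $0<r<1$ let $g_r(x)=\sum_{j\ge1}r^j\cos jx$. Fix $0<r<s<1$, and put $\rho=\log s/\log r\in(0,1)$. Consider Gaussian regression with unit variance, inputs $x\in[0,2\pi]$, and

$$h_\theta(x)=a\,g_r(x-b)+u^2g_s(x).$$

The prior on $\theta=(a,b,u)$ is uniform on $[-1,1]\times[0,2\pi]\times[-1,1]$, and the expert is $h_{\theta^*}=0$.

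**Proposition 3.6:** *In this model, with outputs restricted to $[-1,1]$,*

$$R_T=(1-\rho/4)\log T+O(\log\log T).$$

*Every fixed i.i.d. source of such examples has expected regret at most $\frac34\log T+O(1)$.*

Thus every real number in $(3/4,1)$ is the worst-case coefficient of an analytic model with three parameters.

**Proof:** We have $L_\theta-L_{\theta^*}=\sum_t\big(\frac12h_\theta(x^{(t)})^2-y^{(t)}h_\theta(x^{(t)})\big)$. Let $j_0$ be the least integer with $r^{j_0}\le T^{-1/2}$, so that $s^{j_0}\asymp T^{-\rho/2}$.

For the lower bound, take $x^{(t)}=2\pi t/T$ and $y^{(t)}=-\cos(j_0x^{(t)})$. The Fourier coefficients decay geometrically, so each sum over $t$ equals $T$ times the mean over the circle, up to $o(1)$. The translates of $g_r$ stay a positive distance from the span of $g_s$, so the mean of $h_\theta^2$ is at least $ca^2$. Hence

$$L_\theta-L_{\theta^*}\ge cTa^2-\sqrt T\,|a|+cT^{1-\rho/2}u^2-o(1).$$

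Integrating in (1) gives $R(S)\ge(1-\rho/4)\log T-C$.

For the upper bound, let $M=\max_b|\sum_ty^{(t)}g_r(x^{(t)}-b)|$. Suppose $M\ge C_1\sqrt{T\log T}$ for a large constant $C_1$. Take the maximizing $b$, with $u=0$ and $a=\pm\sqrt{(\log T)/T}$ of the appropriate sign. Applying (2) to the ball of radius $1/T$ about this point gives $R(S)\le0$.

Otherwise, taking Fourier coefficients in $b$ gives $|\sum_ty^{(t)}\cos jx^{(t)}|\le\min\{T,2Mr^{-j}\}$. Splitting the series for $g_s$ at $j_0$, we obtain

$$\Big|\sum_ty^{(t)}g_s(x^{(t)})\Big|\le CT^{1-\rho/2}\sqrt{\log T}.$$

So $L_\theta-L_{\theta^*}=O(1)$ on the set where $|a|\le(T\log T)^{-1/2}$ and $u^2\le T^{\rho/2-1}(\log T)^{-1/2}$. Applying (2) to this set gives the upper bound.

Finally, fix an i.i.d. source. If $E[y\,g_r(x-b)]\ne0$ for some $b$, then an open set of experts has smaller expected loss than $\theta^*$, and by (2) the expected regret tends to $-\infty$. Otherwise $E[y\cos jx]=0$ for all $j\ge1$, so $E[y\,h_\theta(x)]=0$ for all $\theta$. Taking expectations in (2), with $A=\{|a|\le T^{-1/2},\ u^2\le T^{-1/2}\}$, gives $\frac34\log T+O(1)$. $\square$

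## References

Candès, E. J. (1999). Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, 6.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36.

Comte, G., Lion, J.-M., and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44.

Foster, D. J., Kale, S., Luo, H., Mohri, M., and Sridharan, K. (2018). Logistic regression: The importance of being improper. In *COLT*.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28.

Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12.

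Huggins, J. H. and Tenenbaum, J. B. (2015). Risk and regret of hierarchical Bayesian learners. In *ICML*.

Kakade, S. M. and Ng, A. Y. (2004). Online bounds for Bayesian algorithms. In *NIPS*.

Kakade, S. M., Seeger, M., and Foster, D. P. (2005). Worst-case bounds for Gaussian process models. In *NIPS*.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11.

Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56.

Murata, N. (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks*, 9.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. Royal Statistical Society B*, 73.

Shamir, G. I. (2020). Logistic regression regret: What's the catch? In *COLT*.

Sonoda, S. and Murata, N. (2017). Neural network with unbounded activation functions is universal approximator. *Applied and Computational Harmonic Analysis*, 43.

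Takeuchi, J. and Barron, A. R. (2024). Asymptotically minimax regret by Bayes mixtures. arXiv preprint.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84.

Wang, C. and Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.

Watanabe, S. (2001). Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, 13.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Watanabe, S. (2010). Asymptotic learning curve and renormalizable condition in statistical learning theory. *Journal of Physics: Conference Series*, 233.

Watanabe, T. and Watanabe, S. (2022). Asymptotic behavior of Bayesian generalization error in multinomial mixtures. arXiv preprint.
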